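# Resumable Initialization Oracles for Loading Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

*Frasconi, Gori, Fanelli and Protasi call a family of loading problems non-suspect when the Hessian of the error is bounded and an initialization oracle keeps gradient descent away from small gradients. They regard oracles as trivial for unimodal errors and hard to find otherwise. We show that the unimodal case has a high price. Call an oracle resumable if every point visited while learning one training set is a valid start for any other. Consider all linearly separable lists of $n$ patterns in $\{\pm1\}^\ell$, with $\ell=\lceil 3\log_2 n\rceil$, quadratic error, a small target error, and fixed non-suspiciousness constants. Every parametrical system with a resumable oracle then has $\Omega(n)$ weights, and rote memorization achieves $O(n\log n)$. Without resumability, $(\log n)^{O(1)}$ weights suffice: we build an artificial system, tuned to the step size, whose error is multimodal and for which the origin is a weak oracle. For the logistic error and any finite class containing two complementary concepts, resumability at all sample sizes is polynomially equivalent to a large margin under one fixed feature map.*

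**Index Terms-** Gradient descent, initialization oracles, loss of plasticity, margin complexity, suspiciousness.

## 1. Introduction

A learning experiment is often interrupted, given new data, and continued from the weights it has reached. This is harmless when no training set produces a local minimum or a plateau. It is tempting to design architectures with that property.

The theory of suspiciousness [9] makes the attraction precise. If the second derivatives of the error are bounded, and an *initialization oracle* supplies a start from which the gradient stays large, a canonical form of gradient descent succeeds in a predictable number of steps. The oracles offered in [9] come from the absence of local minima, in two situations. One is a network as large as its training set, which is of little use for generalization. The other is linear separability [11], presented as the less trivial case. Oracles for multimodal errors are left as an open problem.

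We show that the second situation reduces to the first once all separable training sets must be handled. With fixed non-suspiciousness constants and Boolean patterns of at least $3\log_2 n$ bits, a system that can be restarted from its own checkpoints needs $\Omega(n)$ weights for $n$ examples. This holds for every twice differentiable architecture and every input representation, and it is tight up to a logarithm at the smallest such input length. A suitable multimodal system, always started at the origin, loads the same training sets with exponentially fewer weights. The underlying reason is that a system which can always be restarted is, up to a polynomial, no more powerful than a large-margin kernel method.

The closest earlier work is that of Malach, Kamath, Abbe and Srebro [16]. They show that successful gradient descent gives the tangent kernel an advantage over guessing when the initial output is identically zero. For other initializations they obtain a kernel that depends on the input distribution, and they prove that this dependence cannot be removed. Karchmer and Malach [14] obtain random features that approximate most concepts under a prior. From resumability we obtain one feature map for all concepts and all patterns, whatever the initialization. Failure to learn after a change of data is known as loss of plasticity. It has been studied experimentally [15] and through traps in particular architectures [13, 18], whereas our lower bounds do not depend on the architecture.

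## 2. Loading problems for a class of concepts

Let $X$ be a finite set of patterns. A *parametrical system* is a map $Y:X\times\mathbb R^m\to\mathbb R$ that is twice continuously differentiable in the weight vector $W$. The input representation is part of $Y$.

Let $\mathcal C$ be a class of concepts $c:X\to\{\pm1\}$. A *training set* of size $n$ is a list of pairs $(x_q,d_q)$ with $d_q=c(x_q)$ for some $c\in\mathcal C$. Repetitions are allowed, as in a random sample, and our lower bounds use this. The error is

$$E(W)=\frac1n\sum_{q=1}^n e\big(d_qY(x_q,W)\big).\tag{1}$$

The loss $e:\mathbb R\to[0,\infty)$ is convex, of class $C^2$, and satisfies $e'<0<e''$ on $[-\frac12,\frac12]$. Examples are the quadratic loss $(1-v)^2$, which gives the mean of $(Y-d)^2$, and the logistic loss $\ln(1+\exp(-v))$. Note that $e(v)\ge e(\frac12)>0$ for $v\le\frac12$. Put

$$a=\Big(\min_{|v|\le1/2}e''(v)\Big)^{-1/2},\qquad b=\max_{|v|\le1/2}|e'(v)|,\qquad \epsilon_0=\min\Big\{\frac{e(1/2)}4,\frac1{16a^2}\Big\}.$$

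For the quadratic loss, $\epsilon_0=1/16$.

We write $\mathcal H_\ell$ for the class of halfspaces $\operatorname{sign}(w\cdot x-\theta)$ on $\{\pm1\}^\ell$, with $\operatorname{sign}0=1$. Its training sets are the linearly separable ones. It contains both constant concepts.

## 3. Canonical descent and resumable oracles

The discrete canonical descent of [9] is

$$W_{k+1}=W_k-s\,\frac{\nabla E(W_k)}{\|\nabla E(W_k)\|^2},\tag{2}$$

where $s$ is the product $\tau\eta$ of that paper. A *run* stops at the first iterate with $E\le\epsilon_e$. A starting point is *good* for a training set if $\|\nabla E\|>\epsilon_s$ at every iterate before the run stops.

**Definition 1** *A design consists of a system, a starting point $\tilde W$, and positive numbers $h,\epsilon_s,\epsilon_e,E_0,s$ with $s\le\min\{\epsilon_s^2/(mh),\epsilon_e\}$. It is non-suspect for $(\mathcal C,n)$ if, for every training set of size $n$,*

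1. *$|\partial^2E/\partial W_i\partial W_j|\le h$ on $\mathbb R^m$ for all $i,j$;*
2. *$E(\tilde W)\le E_0$ and $\tilde W$ is good.*

*Its index is $K=mh/\epsilon_s^2$.*

This is the weak non-suspiciousness of [9], at a given target error and with the constant oracle $\tilde W$. A strong oracle, which bounds every coordinate of the gradient from below, is in particular a weak one.

**Definition 2** *A checkpoint is an iterate of a run from $\tilde W$ on some training set. A non-suspect design is resumable if every checkpoint is good for every training set.*

If $\|\nabla E\|>\epsilon_s$ wherever $E>\epsilon_e$, for all training sets, then the design is resumable. That is the quantitative form of unimodality under which the starting point is irrelevant. Definition 2 asks for much less, since it ignores weights that learning never visits.

**Lemma 1** *(a) In a non-suspect design, a run from $\tilde W$ has at most $2E_0/s$ steps, each of length less than $s/\epsilon_s$.*

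*(b) Let $E$ be convex on the ball of radius $R$ about $W^*$, with $E(W^*)\le\epsilon_e/2$ and $s\le\epsilon_e$. A run started in this ball stays in it, and has $\|\nabla E\|>\epsilon_e/(2R)$ until it stops.*

*Proof:* (a) The Hessian has spectral norm at most $mh$. By Taylor's theorem, each step lowers the error by at least $s-mhs^2/(2\epsilon_s^2)\ge s/2$.

(b) Let $W$ be in the ball, with $E(W)>\epsilon_e$ and gradient $g$. Convexity gives $g\cdot(W-W^*)>\epsilon_e/2$, hence the bound on $\|g\|$. One step changes $\|W-W^*\|^2$ by $s\,(s-2g\cdot(W-W^*))/\|g\|^2<0$. $\diamond$

For $s=1/K$, a run therefore takes at most $2E_0K$ steps. The index measures the running time that the theory guarantees.

## 4. Undecided patterns along the learning trajectory

In this section the design is non-suspect, $\epsilon_e\le\epsilon_0$, and $\mathcal C$ contains two complementary concepts $c_0$ and $-c_0$. Here and in Section 5, $C$ denotes positive constants that depend only on $e$ and $E_0$.

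For every pattern $x$, both $n$ copies of $(x,1)$ and $n$ copies of $(x,-1)$ are training sets. By convexity, one of them has initial error at least $e(0)>\epsilon_e$, so $E_0\ge s$. A nonnegative function with Hessian norm at most $mh$ satisfies $\|\nabla E\|^2\le2mhE$, so also $K\ge1/(2E_0)$.

The *undecided* patterns at $W$ form the set

$$A(W)=\{x\in X:|Y(x,W)|\le\tfrac12\}.$$

Let $\bar Y$ be the output clipped to $[-\frac12,\frac12]$, and let $G=a\sqrt{mh}$.

**Lemma 2** *If $x\in A(W)$, then $\|\nabla Y(x,W)\|\le G$. Consequently $\bar Y(x,\cdot)$ is $G$-Lipschitz.*

*Proof:* Write $Y_i,Y_{ii}$ for derivatives in $W_i$. The two training sets above give

$$e''(Y)Y_i^2+e'(Y)Y_{ii}\le h,\qquad e''(-Y)Y_i^2-e'(-Y)Y_{ii}\le h.$$

Multiply these by $|e'(-Y)|$ and $|e'(Y)|$, respectively, and add. The terms in $Y_{ii}$ cancel, leaving $Y_i^2\le a^2h$. $\diamond$

Given a list $x_1,\dots,x_n$, let $W^+$ and $W^-$ be the final points of the runs from $\tilde W$ with labels $c_0$ and $-c_0$. The *swing* of a pattern $x\in X$ is $|\bar Y(x,W^+)-\bar Y(x,W^-)|$. Let $F$ be the set of patterns with swing at least $\frac12$.

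**Lemma 3** *At least half of the entries of the list have swing $1$. For every probability distribution $\nu$ on $X$, some checkpoint $W$ satisfies*

$$\nu(A(W))\ge\frac{\nu(F)}{20aE_0\sqrt K}.\tag{3}$$

*Proof:* At the end of either run, the fraction of entries with $d_qY\le\frac12$ is at most $\epsilon_e/e(\frac12)\le\frac14$. This proves the first claim.

Join the two runs at $\tilde W$ into a chain from $W^+$ to $W^-$. It has at most $4E_0/s+1\le5E_0/s$ points. Since $s\le1/K$ and $s\le\epsilon_0$, one step changes $\bar Y(x,\cdot)$ by at most

$$\lambda=Gs/\epsilon_s=a\sqrt K\,s\le a\sqrt{\epsilon_0}\le\tfrac14.$$

For $x\in F$, the clipped output crosses an open subinterval of $(-\frac12,\frac12)$ of length $\frac12$. Hence $x$ is undecided at no fewer than $1/(2\lambda)-1\ge1/(4\lambda)$ points of the chain. Averaging $\nu(A(W))$ over the chain gives (3). $\diamond$

So far $F$ might contain little more than the training patterns. An Occam-type count shows that a small system must swing many others.

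**Lemma 4** *If $m\le n/4$, some checkpoint has $|A(W)|\ge|X|/(CK)$.*

*Proof:* All checkpoints lie within distance $R=2E_0/\epsilon_s$ of $\tilde W$. By the usual volume bound, this ball can be divided into at most $B^m$ cells of diameter at most $1/(4G)$, where $B=1+16GR\le C\sqrt K$.

Group the $|X|^n$ lists according to the cells of $W^+$ and $W^-$. Some group has at least $|X|^nB^{-2m}$ members. Fix one of them, with its set $F$, and put $f=|F|/|X|$.

By Lemma 2, the swing of a pattern varies by at most $\frac12$ within the group. By Lemma 3, every list in the group therefore has at least half of its entries in $F$. There are at most $2^nf^{n/2}|X|^n$ such lists. Thus

$$f\ge\tfrac14B^{-4m/n}\ge\frac1{4B}.$$

Apply (3) with $\nu$ uniform. $\diamond$

On undecided patterns the slope of the loss can be cancelled by reweighting. What remains of the gradient is a correlation with the labels.

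**Lemma 5** *Let $\Phi$ map $A(W)$ into the unit ball of a real Hilbert space. Let $c\in\mathcal C$, let $p$ be a distribution on $A(W)$, and put $\mu=\|\sum_xp(x)c(x)\Phi(x)\|$. Some training set of $n$ patterns from $A(W)$ satisfies*

$$\Big\|\frac1n\sum_{q=1}^ne'\big(d_qY(x_q,W)\big)\,d_q\,\Phi(x_q)\Big\|^2\le b^2\Big(\mu^2+\frac1n\Big).\tag{4}$$

*Its error at $W$ is at least $e(\frac12)$.*

*Proof:* Draw the patterns independently with probabilities $p(x)/(Z\,|e'(c(x)Y(x,W))|)$ and label them by $c$. The normalizing constant satisfies $Z\ge1/b$. Each summand has norm at most $b$, and its mean has norm $\mu/Z\le b\mu$. So (4) holds in expectation. The last claim holds because all the patterns are undecided. $\diamond$

For $\Phi(x)=\nabla Y(x,W)/G$, the left side of (4) is $\|\nabla E(W)\|^2/G^2$.

## 5. Resumable loading, memorization, and margins

Halfspaces on the cube are known to have exponentially small margin under every feature map [10, 17]. We need such a bound on an arbitrary subset of the cube. The proof adapts the second-moment method that Alexander [2] used for halfspace discrepancy.

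**Lemma 6** *Let $A\subseteq\{\pm1\}^\ell$ have $N\ge1$ elements, and let $\Phi$ map $A$ into the unit ball of a real Hilbert space. There are $c\in\mathcal H_\ell$ and a distribution $p$ on $A$ with*

$$\Big\|\sum_xp(x)c(x)\Phi(x)\Big\|^2\le5\sqrt\ell\,N^{-2/3}.$$

*Proof:* Put $\delta=N^{-1/3}$. Let $\psi(v)=\operatorname{sign}v$ for $|v|\le\delta$, and $\psi(v)=0$ otherwise. For a standard Gaussian vector $w$ and $\theta\in\mathbb R$, define

$$V=\sum_{x\in A}\psi(w\cdot x-\theta)\Phi(x),\qquad Z=\sum_{x\in A}|\psi(w\cdot x-\theta)|.$$

For distinct $x,y\in A$, the Gaussian variable $w\cdot(x-y)$ has standard deviation between $2$ and $2\sqrt\ell$. On $[-2\delta,2\delta]$ its density $g$ therefore satisfies

$$|g(v)-g(0)|\le\delta^2/10,\qquad g(v)\ge0.12/\sqrt\ell.$$

The autocorrelation $Q(v)=\int\psi(v+\theta)\psi(\theta)\,d\theta$ vanishes outside this interval. It has $Q(0)=2\delta$, $\int Q=0$ and $\int|Q|\le4\delta^2$. Hence $|\mathbb E\,Q(w\cdot(x-y))|\le0.4\,\delta^4$, and

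$$\mathbb E\int\|V\|^2d\theta\le2\delta N+0.4\,\delta^4N^2=2.4\,N^{2/3}.$$

The autocorrelation of $|\psi|$ is nonnegative, has integral $4\delta^2$, and equals $2\delta$ at zero. Every ordered pair $(x,y)$ thus contributes at least $0.48\,\delta^2/\sqrt\ell$ to $\mathbb E\int Z^2d\theta$, so

$$\mathbb E\int Z^2d\theta\ge0.48\,N^{4/3}/\sqrt\ell.$$

Some $(w,\theta)$ therefore has $Z>0$ and $\|V\|^2\le5\sqrt\ell\,N^{-2/3}Z^2$. Take $c(x)=\operatorname{sign}(w\cdot x-\theta)$ and $p(x)=|\psi(w\cdot x-\theta)|/Z$. $\diamond$

**Theorem 1** *Let $\ell\ge3\log_2n$ and $\epsilon_e\le\epsilon_0$.*

*(a) For every non-suspect design for $(\mathcal H_\ell,n)$ with $m\le n/4$ and $K\le n$, there are a checkpoint $W$ and a linearly separable training set of size $n$ such that*

$$E(W)\ge e(\tfrac12),\qquad\|\nabla E(W)\|^2\le C\,\frac{mh}n.\tag{5}$$

*(b) Every resumable design for $(\mathcal H_\ell,n)$ has $\max\{m,K\}\ge n/C$. In particular, $m=\Omega(n)$ when $h$, $\epsilon_s$ and $E_0$ are fixed.*

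*(c) For the quadratic loss there is a resumable design with $h=2$, $\epsilon_s=\sqrt{\epsilon_e}$, $E_0=1$ and $m=O(n\ell)$, even for the class of all Boolean functions.*

*Proof:* (a) Lemma 4 gives a checkpoint with $|A(W)|\ge2^\ell/(Cn)$. For any map $\Phi$ of this set into a unit ball, Lemma 6 gives $c$ and $p$ with

$$n\mu^2\le C\sqrt\ell\,n^{5/3}2^{-2\ell/3}\le C\sqrt\ell\,2^{-\ell/9}\le C.\tag{6}$$

Take $\Phi=\nabla Y/G$ and apply Lemma 5.

(b) We may assume $m\le n/4$ and $K\le n$. Since $e(\frac12)>\epsilon_e$, resumability and (5) give $\epsilon_s^2<Cmh/n$, that is, $K>n/C$.

(c) We use the restricted isometry property of random sign matrices [3]: for some $m=O(n\ell)$, which we take at least $n$, there are vectors $\phi(x)\in\{\pm1\}^m$ such that

$$\Big\|\sum_xv_x\phi(x)\Big\|^2\ge\frac m2\sum_xv_x^2$$

whenever at most $n$ of the $2^\ell$ coefficients are nonzero. Let $Y=W\cdot\phi(x)$ and $\tilde W=0$. If $x$ occurs $n_x$ times with residual $r_x=Y-d$, then at every $W$

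$$\|\nabla E\|^2=\frac4{n^2}\Big\|\sum_xn_xr_x\phi(x)\Big\|^2\ge\frac{2m}{n^2}\sum_xn_xr_x^2\ge2E.$$

The Hessian entries are at most $2$ in absolute value, and the initial error is $1$. $\diamond$

For $\ell=\lceil3\log_2n\rceil$, linear separability thus saves at most a logarithmic factor in the number of weights, compared with arbitrary labels. The small gradient in (5) is not caused by saturated outputs, since all the training patterns are undecided. The training set in (5) is chosen after the checkpoint.

A small gradient might indicate only a saddle that is quickly left. For analytic systems we can rule this out.

**Theorem 2** *Under the assumptions of Theorem 1(a), suppose that for every checkpoint $W$ and pattern $x$ the function $z\mapsto Y(x,W+z)-Y(x,W)$ extends holomorphically to the polydisc $\{\max_i|z_i|<\rho\}$, with modulus at most $1$. Then some checkpoint $W$ and some linearly separable training set of size $n$ satisfy $E(W)\ge e(\frac12)$ and*

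$$E(V)\ge E(W)-C/\sqrt n\qquad\text{whenever }\|V-W\|\le\rho/2.\tag{7}$$

*The flow $dV/dt=-\nabla E(V)$ started at $W$ needs time at least $\rho^2\sqrt n/C$ to leave this ball.*

*Proof:* Take the checkpoint of Lemma 4 and expand

$$Y(x,W+\rho z)-Y(x,W)=\sum_\alpha\Phi_\alpha(x)z^\alpha.$$

The coefficients are real, and Parseval's identity gives $\sum_\alpha\Phi_\alpha(x)^2\le1$. Apply (6) and Lemma 5 to this $\Phi$. The average in (4), which we call $\Psi$, has norm at most $C/\sqrt n$.

Convexity of $e$ gives $E(W+\rho z)\ge E(W)+\sum_\alpha\Psi_\alpha z^\alpha$. For real $z$ with $\|z\|\le\frac12$ we have $\sum_\alpha z^{2\alpha}=\prod_i(1-z_i^2)^{-1}\le\frac43$. The Cauchy–Schwarz inequality yields (7).

If the flow first reaches the boundary at time $T$, then $\rho^2/4\le T\int_0^T\|\nabla E\|^2dt\le CT/\sqrt n$. $\diamond$

We now turn to general classes. The *margin* $\gamma$ of $\mathcal C$ is the largest number for which there are a map $\Phi$ of $X$ into the unit ball of a Hilbert space and unit vectors $v_c$ with $c(x)\,v_c\cdot\Phi(x)\ge\gamma$ for all $c\in\mathcal C$ and $x\in X$.

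**Theorem 3** *Let $\mathcal C$ have margin $\gamma$ and contain two complementary concepts, and let $\epsilon_e\le\epsilon_0$. A single design that is resumable for training sets of all sizes has $K\ge\gamma^{-4/3}/C$. Conversely, for the logistic loss and fixed $\epsilon_e$, there is such a design with $E_0=\ln2$ and $K=O(\gamma^{-2})$.*

*Proof:* Fix a concept $c$ and a checkpoint $W$ with $A(W)$ nonempty. Let $n\to\infty$ in Lemma 5. Resumability shows that every convex combination of the vectors $c(x)\nabla Y(x,W)/G$, $x\in A(W)$, has norm at least $\mu_0=1/(ab\sqrt K)$. The direction of the shortest combination is a unit vector $v_{c,W}$ with

$$c(x)\,v_{c,W}\cdot\nabla Y(x,W)/G\ge\mu_0\qquad(x\in A(W)).\tag{8}$$

Every rational distribution $\nu$ on $X$ is the empirical distribution of a list. By Lemma 3, some checkpoint has $\nu(A(W))\ge\alpha$, where $\alpha=1/(40aE_0\sqrt K)$. Since $X$ has finitely many subsets, this extends to all $\nu$. The minimax theorem gives a distribution $\pi$ on finitely many checkpoints such that

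$$\alpha_x:=\pi\{W:x\in A(W)\}\ge\alpha\qquad\text{for every }x.$$

In the direct sum over these checkpoints, define

$$\Phi(x)=\Big(\sqrt{\pi(W)/\alpha_x}\;\mathbf 1_{A(W)}(x)\,\nabla Y(x,W)/G\Big)_W,\qquad v_c=\big(\sqrt{\pi(W)}\,v_{c,W}\big)_W.$$

Then $\|\Phi(x)\|\le1$ and $\|v_c\|=1$. By (8), $c(x)\,v_c\cdot\Phi(x)\ge\mu_0\sqrt{\alpha_x}\ge K^{-3/4}/C$. This proves the lower bound.

For the converse, round an optimal embedding by random hyperplanes. For a standard Gaussian vector $g$, the product $c(x)\operatorname{sign}(g\cdot v_c)\operatorname{sign}(g\cdot\Phi(x))$ has mean at least $\frac2\pi\arcsin\gamma>\gamma/2$. Sufficiently many independent hyperplanes therefore give $\psi(c),\phi(x)\in\{\pm1\}^m$ with $c(x)\,\psi(c)\cdot\phi(x)\ge\gamma m/2$ for all $c,x$.

Take $Y=W\cdot\phi(x)$, $\tilde W=0$ and $h=\frac14$. Let $W_c^*$ be the positive multiple of $\psi(c)$ of norm $R=2\ln(2/\epsilon_e)/(\gamma\sqrt m)$. Its error is at most $\epsilon_e/2$ on every training set labelled by $c$. By Lemma 1(b), checkpoints have norm at most $2R$, so they lie within $3R$ of every $W_c^*$. The same lemma gives resumability with $\epsilon_s=\epsilon_e/(6R)$. Hence $K=9mR^2/\epsilon_e^2=O(\gamma^{-2})$. $\diamond$

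The passage from correlations to margins is the duality used by Feldman [8] for correlational queries. Daniely and Feldman [6] use complementary concepts to obtain margins from non-adaptive queries. The additional ingredient here is that the learning trajectory itself supplies the sets on which this duality applies.

## 6. An initialization oracle for a multimodal family

We now show that Theorem 1 depends on resumability, and not on any difficulty in finding a good start. Throughout this section the loss is quadratic.

Using weights to store the answers of a query algorithm is an idea from Abbe et al. [1], and the usefulness of a biased initial output was shown in [16]. See [4] for a recent distribution-free separation of learned from fixed features. The simulations in [1] use steps of constant size. Non-suspiciousness instead requires small steps, an error that decreases at each of them, and a gradient that never becomes small.

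In our system the output bias $t$ serves as a clock. While it descends, an example pulls on the weights in proportion to $t-d$. Write $\langle\cdot\rangle$ for the average over the training set and $\bar d=\langle d\rangle$. The quantity that can be observed for $S\subseteq X$ and $t\in[20,21]$ is

$$M_t(S)=\frac{\langle(t-d)\mathbf 1_S\rangle}{t-\bar d}=\langle\mathbf 1_S\rangle-\frac{\kappa(S)}{t-\bar d},\qquad\kappa(S)=\langle(d-\bar d)\mathbf 1_S\rangle.\tag{9}$$

It lies in $[0,1]$ and is $1$-Lipschitz in $t$. A *question* at time $t$ is a pair $(S,p)$ with $p\in[0,1]$. A *valid answer* with tolerance $\xi$ is the sign of $M_t(S)-p$, or either sign if $|M_t(S)-p|\le\xi$.

**Lemma 7** *Let $0<\epsilon_e<1$. There are $J$ and $1/\xi\ge2$, polynomial in $\ell$ and $1/\epsilon_e$, times $21=t_0>t_1>\dots>t_{J+1}=20$ with gaps at least $\xi^2$, and a deterministic polynomial-time procedure with the following property. It asks one question at each of $t_1,\dots,t_J$. Given valid answers for a linearly separable training set, it returns $H\in\mathcal H_\ell$ such that one of the functions $H$, $1$, $-1$ has mean squared error at most $\epsilon_e/2$.*

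*Proof:* Put $\epsilon=\epsilon_e^2/96$.

*Learning from frequencies.* Suppose first that the frequency of any efficiently testable property of labelled examples can be estimated to inverse-polynomial accuracy. A halfspace that misclassifies a fraction at most $\epsilon$ can then be found in polynomial time [5, 7]. We include a deterministic version.

Let $L=\ell+1$ and $U_q=d_q(x_q,1)$. By Cramer's rule, the solutions of the inequalities $U_q\cdot w>0$ in the unit ball have volume at least $2^{-\mathrm{poly}(\ell)}$. Maintain an ellipsoid $\{w+Bv:\|v\|\le1\}$ containing them. For each example with $U_q\cdot w\le0$, put $u_q=B^{T}U_q/\|B^{T}U_q\|$. Every solution $w+Bv$ has $u_q\cdot v>0$.

Sort these examples into $2L$ groups by the index and sign of a largest coordinate of $u_q$ in absolute value. Estimate the frequency of each group within $\epsilon/(8L)$. If all estimates are at most $\epsilon/(4L)$, return the halfspace defined by $w$.

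Otherwise we have found a group of frequency at least $\epsilon/(8L)$, and its mean vector has norm at least $L^{-1/2}$. Estimating the frequencies of the binary digits of the coordinates gives an approximation $\hat u$ to this mean with error at most $\|\hat u\|/(2L)$. All solutions then satisfy $\hat u\cdot v\ge-\|\hat u\|/(2L)$. The shallow-cut ellipsoid method [12, Ch. 3] uses such an inequality to reduce the volume by a factor $1-1/\mathrm{poly}(L)$, with polynomial precision. The algorithm therefore stops after polynomially many rounds.

*Measurements.* Let $1/\Delta$ be a large integer, to be chosen, and put $\xi=\Delta^2$. At each time $t=21-i\Delta$, $1\le i<1/\Delta$, start a burst of $\lceil\log_2(1/\xi)\rceil$ questions at spacing $\xi^2$. Binary search within a burst determines $M_t(S)$ up to $3\xi$.

A *measurement* of $S$ uses two consecutive bursts, at $t$ and $t-\Delta$. It determines, up to $6\Delta$, the number

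$$D(S)=\frac{M_t(S)-M_{t-\Delta}(S)}\Delta=\frac{\kappa(S)}{(t-\bar d)(t-\Delta-\bar d)}.\tag{10}$$

Substitute a guess $g\in[-1,1]$ for $\bar d$ in (9) and (10). This recovers $\kappa(S)$, $\langle\mathbf 1_S\rangle$, and $\langle d\mathbf 1_S\rangle=\kappa(S)+\bar d\langle\mathbf 1_S\rangle$, with error $O(|g-\bar d|+\Delta)$. Two measurements therefore estimate the frequency of any property of labelled examples.

*Guessing and selecting.* Run the ellipsoid algorithm for every $g$ in a sufficiently fine inverse-polynomial grid. An execution that fails or exceeds its time bound returns a constant. The number of measurements needed does not depend on $\Delta$. For small enough $\Delta$, at least one resulting halfspace misclassifies a fraction at most $\epsilon$.

If $S$ is the positive set of a halfspace $H$, then

$$\kappa(S)=\langle(d-\bar d)_+\rangle-\big\langle|d-\bar d|\,\mathbf 1_{H\ne d}\big\rangle.$$

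Go through the candidates, comparing each with the current winner by two consecutive measurements, and keep the one with the larger estimate of $D$. The denominators in (10) differ by $O(\Delta)$, so a comparison loses at most $O(\Delta)$ in $\kappa$. Choose $1/\Delta$ polynomially large, so that all measurements fit and the total loss is at most $\epsilon$. Unused questions are arbitrary. The winner $H$ has $\langle|d-\bar d|\mathbf 1_{H\ne d}\rangle\le3\epsilon$.

If $1-|\bar d|\le\epsilon_e/4$, the constant $\operatorname{sign}\bar d$ has mean squared error $2(1-|\bar d|)\le\epsilon_e/2$. Otherwise $|d-\bar d|>\epsilon_e/4$ for every example, and the mean squared error of $H$ is at most $48\epsilon/\epsilon_e=\epsilon_e/2$. $\diamond$

**Theorem 4** *For every $\ell$, $n\ge2$ and $0<\epsilon_e<1$ there is $m=\mathrm{poly}(\ell,\log n,1/\epsilon_e)$ with the following property. Put $h=1$, $\epsilon_s=\epsilon_e/24$ and $E_0=484$. For every step $0<s\le\epsilon_s^2/m$, there is a system with $m$ weights that, with $\tilde W=0$ and the quadratic loss, gives a non-suspect design for $(\mathcal H_\ell,n)$.*

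*Proof:* Take $J$, $\xi$ and the times $t_j$ from Lemma 7, and let $N=(n+1)^{2J+1}$. Choose an inverse-polynomial $\omega>0$ such that $\omega/\xi^2$ is below a small absolute constant and

$$\frac1{8\omega}\ge\ln\frac{2N+2}\xi.\tag{11}$$

All constants implied by $O(\cdot)$ below are absolute.

*The system.* Fix three piecewise polynomial functions of class $C^2$:

- $\beta\ge0$ is supported on $[-1,1]$ and has integral $1$;
- $\zeta$ takes values in $[0,1]$, vanishes on $[-\frac14,\frac14]$, and equals $1$ outside $(-\frac12,\frac12)$;
- $\chi$ takes values in $[0,1]$, equals $1$ on $(-\infty,19]$, vanishes on $[20,\infty)$, and has $|\chi'|\le2$.

We first use the $J+2$ weights $t-21,u,z_1,\dots,z_J$, all initially zero. Put $y_j=z_j/\omega^2$ and $P_j=\prod_{i<j}\zeta(y_i)$. Let $(S_j,p_j)$ be the $j$-th question of the procedure when the earlier answers are $\operatorname{sign}y_1,\dots,\operatorname{sign}y_{j-1}$. Let $H$ be its output on all $J$ signs. With thresholds $|\theta_j|\le\xi/2$ to be chosen, define

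$$\begin{aligned}Y=t&+\sum_{j=1}^J\omega^3\beta\Big(\frac{t-t_j}\omega\Big)P_j\,y_j\big(p_j-\mathbf 1_{S_j}(x)\big)\\&+\sum_{j=1}^J\omega^2\beta\Big(\frac{t-t_j+3\omega}\omega\Big)\cos(y_j-\theta_j)+\frac14\chi(t)P_{J+1}\,u\,H(x).\end{aligned}\tag{12}$$

The leading term $t$ and the linear factors $y_j$ and $u$ are passed through a fixed $C^2$ function that is the identity on $[-25,25]$ and is constant on each side of $[-26,26]$.

A question or the hypothesis $H$ can jump only where the accompanying product $P_j$ vanishes in a neighbourhood. Hence $Y$ is $C^2$. The $2J$ bumps have disjoint supports in $20<t<21$. We call these the *reading* windows (first sum) and the *amplifying* windows (second sum). The output is $O(1)$, its first partial derivatives are $O(\omega^{-2})$, and its second ones are $O(\omega^{-4})$. So the Hessian entries of $E$ are $O(\omega^{-4})$ everywhere, whatever the thresholds.

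Now replace each weight by $r^{-1/2}$ times the sum of $r$ new weights. This preserves the norm of the gradient and the iteration (2) in the old variables, and it divides the Hessian entries by $r$. A suitable $r=O(\omega^{-4})$ gives $h=1$ and $m=(J+2)r\ge\omega^{-4}$. We continue in the old variables. Whenever $\|\nabla E\|\ge1$, the learning rate $s/\|\nabla E\|^2$ is at most $\omega^4$.

*The clock.* We prove by induction that, on entering the $j$-th reading window,

- $u=0$ and $y_i=0$ for $i\ge j$;
- for $i<j$, we have $|y_i|\ge\frac34$ and $\operatorname{sign}y_i$ is a valid answer.

Then $P_j=1$ in a neighbourhood, so only $t$ and $y_j$ move during the two windows of index $j$. Between windows only $t$ moves. As long as $|y_j|\le5$, we have $Y=t+O(\omega^2)$ and $\partial_tY=1+O(\omega)$. Thus

$$\partial_tE=2(t-\bar d)(1+O(\omega))>1,$$

and step $k$ decreases $t$ by an amount $\delta_k=O(\omega^4)$. Let $\beta_k$ be the value of the current bump at step $k$. Over a whole window, the Riemann sum $\sum_k\beta_k\delta_k/\omega$ equals $1+O(\omega^3)$.

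*Reading.* In the reading window, $\partial E/\partial z_j=2\omega\beta_k\langle(Y-d)(p_j-\mathbf 1_{S_j})\rangle$. So step $k$ changes $y_j$ by

$$\frac{\beta_k\delta_k}\omega\big(M_{t_j}(S_j)-p_j+O(\omega)\big).$$

Hence $|y_j|\le2$ throughout, and its final value $y_j^*$ is within $\xi/2$ of $M_{t_j}(S_j)-p_j$. The sign of $y_j^*-\theta_j$ is therefore a valid answer.

*Choosing the threshold.* Suppose $\theta_1,\dots,\theta_{j-1}$ are fixed. The later thresholds have had no effect so far. The iterates up to this point depend on the training set only through $2j+1$ counts: the number of positive examples, and the numbers of positive and negative examples in each of $S_1,\dots,S_j$. Indeed, each $S_i$ is determined by earlier iterates, and each gradient by the current iterate and these counts.

So $y_j^*$ takes at most $N$ values over all training sets. Divide $[-\xi/2,\xi/2]$ into $N+1$ equal intervals, and let $\theta_j$ be the midpoint of one whose interior contains none of these values. Then $|y_j^*-\theta_j|\ge\xi/(2N+2)$ for every training set.

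*Amplifying.* In the amplifying window, $v=y_j-\theta_j$ evolves by

$$v\mapsto v+\lambda_k\sin v,\qquad\lambda_k=\frac{\beta_k\delta_k}{\omega^2}(1+O(\omega)).$$

Here $0\le\lambda_k\le1$ and $\sum_k\lambda_k\ge1/(2\omega)$. The sign of $v$ is preserved, and $|v|$ does not decrease and stays below $\pi$. In particular $|y_j|\le5$. While $|v|\le1$, a step multiplies $|v|$ by at least $1+\lambda_k/2\ge\exp(\lambda_k/4)$. By (11), the window ends with $|v|\ge1$. Then $|y_j|\ge\frac34$ and $\operatorname{sign}y_j=\operatorname{sign}v$, which completes the induction.

*Fitting.* For $t\le20$ the $z_j$ no longer move, and $Y=t+\chi(t)uH(x)/4$. We claim that $|u|\le(20-t)/3$ up to and including the first iterate with $t<5$.

The claim holds at the first iterate with $t\le20$, where $u=0$. If it holds at an iterate with $t\ge5$, then every example has $Y-d>2$, $\partial_tY\ge\frac34$ and $|\partial_uY|\le\frac14$. Thus $\partial_tE>3$ and $|\partial_uE|\le\partial_tE/3$, so the claim holds at the next iterate.

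The first iterate with $t<5$ therefore has $4\le t<5$ and $|u|<6$. By Lemma 7, one of the points $(t,u)=(0,4)$, $(1,0)$, $(-1,0)$ has error at most $\epsilon_e/2$. The disc of radius $12$ about that point contains the current iterate. On this disc $\chi=1$ and no clipping occurs, so $E$ is a convex quadratic in $(t,u)$. Lemma 1(b) gives $\|\nabla E\|>\epsilon_e/24$ until the run stops.

Finally, the initial output is $21$, so the initial error is at most $22^2=484$. $\diamond$

The thresholds are rational numbers of polynomial length, so (12) can be evaluated to polynomial precision by a circuit of polynomial size. With the largest admissible step, loading takes $O(m/\epsilon_e^2)$ iterations. The final classifier is a halfspace, so the usual Vapnik–Chervonenkis bounds on generalization apply.

The error of (12) is multimodal. Near $z=0$, $u=0$, $t=\bar d$ it equals $(t-\bar d)^2+1-\bar d^{\,2}$. For a balanced training set this is a non-strict local minimum of height $1$. Theorem 1 shows that no redesign with the same constants and $o(n)$ weights can make the oracle resumable.

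## 7. Conclusions

For linearly separable patterns of $\lceil3\log_2n\rceil$ bits, quadratic loss, a small target error and suitable fixed constants, the least number of weights in a resumable design lies between $\Omega(n)$ and $O(n\log n)$. A single good starting point requires only $(\log n)^{O(1)}$ weights. For this family, the route to non-suspiciousness through unimodal errors cannot be pushed substantially beyond rote memorization, and oracles of the kind left open in [9] are exponentially more economical.

Our oracle is a weak one, and its system is artificial and depends on the step size. We do not know whether an ordinary multilayer perceptron admits a comparable oracle. The logarithmic gap in Theorem 1 and the gap between the exponents $4/3$ and $2$ in Theorem 3 also remain open.
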